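# On the Cost of Solvers for Steady Navier–Stokes Flow at Reynolds Number R

Claude

*Autonomous unpublished manuscript*

**Abstract**

Global convergence proofs for solvers of the steady Navier–Stokes equations usually need a positive real Jacobian. This article studies the worst-case price of dropping that assumption. We consider no-slip flow in subdomains of the unit cube at Reynolds number $R$, with the velocity normalized in $L^4$. The domain and the force are the input. Their size and the inverse tolerance are polynomial in $R$.

All normalized solutions can be approximated with $\exp(O(R^3\log R))$ linear Stokes solves, and there can be $\exp(cR^3)$ separated ones. Under the exponential time hypothesis for PPAD, no algorithm always finds even one approximate solution in time $\exp(R^{3-\sigma})$ with $\sigma>0$. Under the ordinary exponential time hypothesis, a solution maximizing a linear functional cannot always be found in time $\exp(o(R^3))$. The lower bounds use domains with thin channels. They hold even if the Jacobian misses positivity by an arbitrarily small fixed amount.

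## 1 Background

Let $D$ be an open subset of the unit cube in $\mathbb R^3$. We want to solve

$$-\Delta u+R(u\cdot\nabla)u+\nabla p=h,\qquad \operatorname{div}u=0,\qquad u|_{\partial D}=0. \tag{1}$$

Let $V=V(D)$ be the space of solenoidal fields in $H_0^1(D)^3$, with inner product $(u,v)=\int\nabla u:\nabla v$ and norm $\|\cdot\|$. Write $\langle h,v\rangle=\int h\cdot v$ and $b(u,v,w)=\langle u\cdot\nabla v,w\rangle$, and let $\|\cdot\|_p$ be the $L^p$ norm. Then (1) reads $f(u)=0$, where

$$(f(u),v)=(u,v)+R\,b(u,u,v)-\langle h,v\rangle\qquad(v\in V).$$

One evaluation of $f$ is one Stokes solve. By Leray's theorem, $f$ has a zero for every $R$ [7].

Weiss [17] looked for solvers that cope with large $R$, using a pressure-free model of (1). His estimates for norm-minimizing methods need a positive real Jacobian, and all methods in his experiments fail in the indefinite case he tested. He suggested that non-minimizing methods might help. Recent results on nonlinear GMRES for (1) still assume small data [8].

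The solutions of (1) are determined by finitely many parameters [6]. If enough measurements of a solution are known, it can be recovered by nudging [1, 13]. Steady flows can also have Turing complete particle paths [4, 5], but that concerns transport by a known field rather than the cost of finding the field.

Our aim is to determine how this cost depends on $R$. We show that a non-minimizing method succeeds after guessing $O(R^3)$ numbers. The main work is to prove, under the two hypotheses named above, that the exponent 3 cannot be lowered by any method. We know of no published lower bound of this kind.

## 2 Flow Problems and Main Results

**Definition 2.1** A *flow problem of size* $N$ consists of

- an integer $R$ with $2\le R\le N$,
- a set $D$ that is the interior of a union of cubes of the grid of mesh $1/N$,
- a force $h$ that is constant on each cube, with $|h|\le N$ and rational values of $O(\log N)$ digits.

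An *$\varepsilon$-solution* is a $u\in V$ with $\|f(u)\|\le\varepsilon$. An *answer* is a field, piecewise constant on some grid, within $L^2$ distance $1/N$ of a $1/N$-solution $u$. Given a second field $g$ of the same kind as $h$, the answer is *extremal* if moreover $\langle g,u\rangle\ge\langle g,u^*\rangle-1/N$ for all exact solutions $u^*$.

The problem is *$\eta$-admissible* if every exact solution satisfies

$$\|u^*\|_4\le1,\qquad (f'(u^*)w,w)\ge-\eta\|w\|^2\quad(w\in V). \tag{2}$$

The first condition makes $R$ the Reynolds number. Answers of polynomial length always exist, because one can take cube means of an exact solution.

**Theorem 2.2** *Let $D$ be any open subset of the unit cube, $R\ge1$ and $N\ge\max(2,R,\|h\|_2)$. With $N^{CR^3}$ Stokes solves one can compute a list of $1/N$-solutions that comes within $1/N$ of every solution with $\|u^*\|_4\le1$. If $(f'(u^*)w,w)\ge\mu\|w\|^2$ at some solution, with a given $0<\mu\le1$, then $(N/\mu)^C$ solves suffice. Here $C$ is an absolute constant.*

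**Theorem 2.3** *For every $\eta>0$ there is a $C$ with the following property. For all large $R$ some $\eta$-admissible problem with connected $D$ and $N\le R^C$ has at least $2^{R^3/C}$ exact solutions at mutual distances greater than $2/N$.*

These two theorems are unconditional. For the third we recall END-OF-LINE, the problem that defines the class PPAD [14]. One is given circuits $\mathrm{Su},\mathrm{Pr}:\{0,1\}^k\to\{0,1\}^k$ of total size $n\ge k$ with $\mathrm{Pr}(0)=0\ne\mathrm{Su}(0)$. One must find an $a$ with $\mathrm{Pr}(\mathrm{Su}(a))\ne a$ or with $\mathrm{Su}(\mathrm{Pr}(a))\ne a\ne0$.

**Theorem 2.4** *For every $\eta>0$ there is a $C$ such that the following holds for each nondecreasing function $\mathcal T$.*

*(a) If all $\eta$-admissible problems can be answered in time $\mathcal T(R)N^{O(1)}$, then END-OF-LINE can be solved in time $\mathcal T(Cn^{1/3})n^{O(1)}$.*

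*(b) If extremal answers to them can be computed in that time, then a satisfying assignment of any satisfiable 3-SAT formula with $n$ clauses can be found in time $\mathcal T(Cn^{1/3})n^{O(1)}$.*

*Both reductions use only problems with $N\le R^C$.*

The exponential time hypothesis for PPAD [2] states that END-OF-LINE needs time $2^{n/(\log n)^{O(1)}}$. It excludes $\mathcal T(R)=2^{R^{3-\sigma}}$ in (a) for every $\sigma>0$. The ordinary hypothesis implies that 3-SAT with $n$ clauses cannot be decided in time $2^{o(n)}$ [10]. It excludes $\mathcal T(R)=2^{o(R^3)}$ in (b).

Section 3 proves Theorem 2.2. Sections 4 and 5 construct a chamber whose steady states obey one cubic equation. Section 6 couples a number of order $R^3$ of these chambers, and Section 7 programs them. Realizing prescribed equations on critical modes is a known idea for parabolic problems [15]. Here *all* approximate solutions must be controlled, since a solver may return any of them.

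We use standard regularity for the Stokes system and Bogovskii's theorem [7]. The latter gives a bounded right inverse of $\operatorname{div}:H_0^1\to\{\varphi\in L^2:\int\varphi=0\}$ on every connected finite union of bounded Lipschitz domains.

## 3 A Non-Minimizing Solver

Let $u^*$ be a solution, $u\in V$ and $w=u-u^*$. Since $b(u,w,w)=0$,

$$(f(u),w)=(f'(u^*)w,w)=\|w\|^2-R\,b(w,w,u^*)\ge\tfrac12\|w\|^2-\tfrac12R^2\!\int|u^*|^2|w|^2. \tag{3}$$

We combine nudging [1, 13] with a partition in the manner of Birman and Solomyak [3]. For a partition of the unit cube into $k$ dyadic cubes $Z$ with sides $l_Z$, let $\mathcal Mw=(l_Z^{1/2}w_Z)_Z$, where $w_Z$ is the mean of $w$ on $Z$. Sobolev's inequality gives $|\mathcal Mw|^2\le Ck\|w\|^2$.

**Lemma 3.1** *If $\|u^*\|_4\le1$, then for some partition with $k\le CR^3$ and all $u\in V$,*
$$(f(u),w)+|\mathcal Mw|^2\ge\tfrac14\|w\|^2.$$

**Proof.** On a cube of side $l$,
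$$\int_Z|u^*|^2|w|^2\le C\Big(l\int_Z|u^*|^4\Big)^{1/2}\Big(\int_Z|\nabla w|^2+l|w_Z|^2\Big).$$
Subdivide a cube as long as $l\int_Z|u^*|^4>cR^{-4}$. At most $\min(l^{-3},lR^4/c)$ cubes of side $l$ are subdivided, and the sum over dyadic $l$ is $O(R^3)$. For small $c$ the claim follows from (3). □

**Proof of Theorem 2.2.** Put $\nu=CN^3$ and $\varepsilon=1/(\nu N)$. There are $2^{O(R^3)}$ partitions of the size in the lemma. For each of them let $c$ run through a grid of mesh $N^{-C}$ in a ball of radius $N^C$ in $\mathbb R^{3k}$. Starting from $u_0=0$, iterate
$$u_{j+1}=u_j-\frac{1}{8\nu^2}\tilde f(u_j),\qquad \tilde f(u)=f(u)+\mathcal M^T(\mathcal Mu-c).$$
We have $\|u^*\|\le N$, so for the right partition and some $c$ we get $\|\tilde f(u^*)\|\le\varepsilon/8$. As long as $\varepsilon\le\|w\|\le N$, it follows that $(\tilde f(u),w)\ge\|w\|^2/8$ and $\|\tilde f(u)\|\le\nu\|w\|$. Each step then multiplies $\|w\|^2$ by at most $1-1/(64\nu^2)$.

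Within $N^{O(1)}$ steps some iterate has $\|w\|\le\varepsilon$, and hence $\|f(u)\|\le1/N$. List all iterates with this residual.

In the positive real case (3) shows that the solution is unique. The same argument applies with $\mathcal M=0$ and step length $\mu/\nu^2$. □

## 4 Critical Flows

From now on we put $R=1$ and allow large domains. The result is scaled back in Section 6. A field is *even* or *odd* according to its behaviour under reflection in the plane $z=0$.

Let $S(v)$ be the symmetric part of $\nabla v$. The linearization at a solenoidal field $U$ is $L=I+K$, where
$$(Lw,v)=\ell_U(w,v)=(w,v)-2\int U\cdot S(v)w .$$
The operator $K$ is compact and depends continuously on $U\in L^3$. Also $\ell_U(w,w)=\|w\|^2-b(w,w,U)$. Define $B$ by $(B(u,v),w)=b(u,v,w)$.

**Definition 4.1** Let $G$ be open, horizontally bounded and symmetric in $z$. Let $U$ be even and an $L^3$ limit of solenoidal fields in $C_c^\infty(G)$. The pair $(G,U)$ is *critical* if

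1. $Lw+B(w,w)=0$ has only the solution $w=0$ in $V(G)$,
2. the kernels of $L$ and $L^T$ are spanned by odd fields $\phi$ and $\phi^*$ with $(\phi,\phi^*)=1$,
3. $\kappa=b(\phi,\phi_2,\phi^*)+b(\phi_2,\phi,\phi^*)>0$, where $\phi_2$ is the even solution of $L\phi_2=-B(\phi,\phi)$.

**Lemma 4.2** *Let $(G,U)$ be critical, and let $(G_k,U_k)$ be pairs as in the first two sentences of the definition, with $U_k\to U$ in $L^3$. Suppose that $G_k$ increases to $G$ with $\bigcup V(G_k)$ dense in $V(G)$, or that $G_k$ decreases with $\bigcap V(G_k)=V(G)$.*

*Then there are $\lambda_k\to1$ such that $(G_k,\lambda_kU_k)$ is critical for large $k$, and the data $\phi,\phi^*,\kappa$ converge. There are also $\varepsilon_0,C>0$, independent of large $k$, with the following property. If $v\in V(G_k)$ and $y=Lv+B(v,v)$ has norm at most $\varepsilon_0$, then $a=(v,\phi^*)$ satisfies*
$$\|v\|^3\le C\|y\|,\qquad\|v-a\phi\|\le C(a^2+\|y\|), \tag{4}$$
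$$|\kappa a^3-(y,\phi^*)|\le C(a^4+|a|\|y\|+\|y\|^2). \tag{5}$$

**Proof.** The projections onto $V(G_k)$ converge strongly, so the compact operators $K_k$ converge in norm. The eigenvalue $-1$ of $K$ is algebraically simple. It therefore continues to a simple real eigenvalue $-1/\lambda_k$ with odd eigenvectors. The inverses of $L$ on $\{\phi^*\}^\perp$ converge as well. This gives conditions 2 and 3 and the convergence of the data.

Next let $k\to\infty$ and $y_k\to0$. We claim that $v_k\to0$. Fix a solenoidal $\psi\in C_c^\infty(G)$ close to $U$ in $L^3$. Testing with $v_k$ gives
$$\|v_k\|^2=b(v_k,v_k,\lambda_kU_k)+(y_k,v_k). \tag{6}$$
Replacing $\lambda_kU_k$ by $\psi$ costs at most $\frac12\|v_k\|^2$. Testing with $\psi$ gives $|b(v_k,v_k,\psi)|\le C(1+\|v_k\|)$. Thus $v_k$ is bounded. Every weak limit solves the homogeneous equation in $G$ and is therefore zero. Compactness and (6) prove the claim.

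It remains to treat small $v$. Put $v'=v-a\phi$. The equation $Lv'=y-B(v,v)$ gives the second estimate in (4). Subtracting $a^2L\phi_2$ then gives $\|v'-a^2\phi_2\|\le C(|a|^3+\|y\|)$. Insert this into $(y,\phi^*)=b(v,v,\phi^*)$. Since $b(\phi,\phi,\phi^*)=0$ by parity, we obtain (5). The first estimate in (4) follows, and with $y=0$ it gives condition 1. □

## 5 A Critical Chamber

Linear and energy stability can coincide in rotating shear flow [11]. We need such a flow in a bounded container, together with uniqueness among all three-dimensional steady states.

### 5.1 Swirl in a Shell

Use cylindrical coordinates $(r,\vartheta,z)$. Let $H$ be large and $\rho\ge H^3$. In the $(r,z)$ plane take a smooth closed convex curve, symmetric in $z$ and centred at $(\rho,0)$. It consists of two horizontal segments of length $H^2$ and two arcs of length $O(H)$ and curvature $O(1/H)$.

Let $\Sigma$ be the set of points outside the curve at distance $t\in(0,\pi)$. Let $\tau$ be the unit tangent, extended constantly along normals. Rotating $\Sigma$ gives a shell $T$. Its top and bottom are flat annuli, called the *faces*, which we place at integer heights. Put
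$$U=\omega r e_\vartheta,\qquad\omega=\tfrac12\Lambda(\rho/r)^4.$$

**Lemma 5.1** *Given $\eta>0$, one can choose $H,\rho,\Lambda$ so that $(T,U)$ is critical and*
$$b(w,w,U)\le(1+\eta)\|w\|^2\qquad(w\in V(T)). \tag{7}$$
*The field $\phi$ is axisymmetric, $\phi^*$ is a multiple of $\phi$, and $\partial_n\phi_\vartheta$ does not vanish identically on the upper face.*

**Proof.** *The linearization.* Let $\partial_\vartheta$ act on cylindrical components. Since $(r\omega)'=-3\omega$,
$$U\cdot\nabla w+w\cdot\nabla U=\omega\,\partial_\vartheta w-2\omega(w_\vartheta e_r+w_re_\vartheta). \tag{8}$$
The last term is symmetric in $w$. Put
$$Q(w)=\ell_U(w,w)=\|w\|^2-\Lambda J(w),\qquad J(w)=2\int(\rho/r)^4w_rw_\vartheta .$$
For the angular Fourier modes $w_j$ of $w$, with $Q$ extended as a Hermitian form,
$$\ell_U(w,\bar w_j)=Q(w_j)+ij\int\omega|w_j|^2. \tag{9}$$
Hence the kernels of $L$ and $L^T$ coincide and consist of axisymmetric fields.

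*The kernel.* Here $o(1)$ refers to $H\to\infty$, uniformly in $\rho$. Poincaré's inequality along the normals gives $|J(w)|\le(1+o(1))\|w\|^2$ for all $w$. The odd solenoidal field
$$\phi^0=\sin t\,\big((\rho/r)\tau+\tau_re_\vartheta\big)$$
satisfies $J(\phi^0)=(1+o(1))\|\phi^0\|^2$.

The meridional part of an axisymmetric field is $(\rho/r)\nabla^\perp\psi$, with $\psi$ constant on each boundary curve of $\Sigma$. On a subspace of codimension one both constants can be taken to be zero. Then $\partial_t\psi$ has mean zero on each normal and vanishes at its ends. The inequalities of Poincaré and Wirtinger give $\|\psi\|_2\le(\frac12+o(1))\|\partial_t^2\psi\|_2$. Integration by parts in $z$ now yields $J(w)\le(\frac12+o(1))\|w\|^2$ on this subspace.

Thus the largest eigenvalue of $J$ on axisymmetric fields is simple and equals $1+o(1)$. Let $\Lambda$ be its reciprocal. The eigenfield $\phi$ equals $\phi^0$ up to relative error $o(1)$, so it is odd. This proves (7) and condition 2, and $Q\ge0$ on axisymmetric fields.

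We have
$$-\Delta\phi_\vartheta+\phi_\vartheta/r^2=2\omega\phi_r. \tag{10}$$
Suppose that $\partial_n\phi_\vartheta=0$ on the upper face. Test (10) with $t$ times a fixed nonnegative bump function stretched along the upper segment. This gives $\int_0^\pi\cos t\,dt=\int_0^\pi t\sin t\,dt+o(1)$, which is false.

*Uniqueness.* Fix $H$. The following constants do not depend on $\rho$. Let $Lw+B(w,w)=0$, so that $Q(w)=0$.

Put $\Psi=\chi(r,z)(\omega-\Lambda/2)re_\vartheta$, where the cutoff $\chi$ equals 1 outside a thin boundary layer. The field $(\omega-\Lambda/2)re_\vartheta$ and its gradient are bounded uniformly in $\rho$. A rigid rotation contributes nothing to $b(w,w,\cdot)$. By Poincaré's inequality in the layer, a fixed $\chi$ therefore achieves $|b(w,w,U-\Psi)|\le\frac12\|w\|^2$. Hence
$$\tfrac12\|w\|^2\le b(w,w,\Psi)=-\ell_U(w_0,\Psi)\le Q(w_0)^{1/2}Q(\Psi)^{1/2}.$$
Since $Q(\Psi)\le C\rho$,
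$$Q(w_0)\ge\|w\|^4/(C\rho). \tag{11}$$

Now consider a mode with $Q(w_j)<0$. Then $\|w_j\|\le2\|w_j\|_2$, and so $1\le|j|\le C\rho$. The modulus $|\nabla w_j|$ does not depend on $\vartheta$. Sobolev's inequality on each cross-section thus gives $|b(w,w,\bar w_j)|\le C\rho^{-1/2}\|w\|^2\|w_j\|$. The imaginary part of (9) yields
$$\|w_j\|\le C\|w\|^2/(|j|\sqrt\rho).$$

Dropping the factor $e^{ij\vartheta}$ turns $w_j$ into an axisymmetric field $W$ with divergence $-ijW_\vartheta/r$. Bogovskii's theorem on $\Sigma$ removes this divergence by an axisymmetric correction of norm at most $C|j|\|w_j\|/\rho$. Together the two operations change $Q$ by at most $C|j|\|w_j\|^2/\rho$, and the result has $Q\ge0$. Therefore
$$Q(w_j)\ge-C\|w\|^4/(|j|\rho^2).$$
Summing over $j$ and using (11), we obtain
$$0=Q(w)\ge\Big(\frac1{C\rho}-\frac{C\log\rho}{\rho^2}\Big)\|w\|^4.$$
For large $\rho$ this forces $w=0$.

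Finally, $\kappa=Q(\phi_2)/\|\phi\|^2\ge0$. Equality would give $\phi_2=0$ and $B(\phi,\phi)=0$. Then $\phi$ would violate the uniqueness just proved. □

### 5.2 Wall Pressures

Define the odd pressures $p,p^*$ of a critical pair by
$$-\Delta\phi+U\cdot\nabla\phi+\phi\cdot\nabla U+\nabla p=0,\qquad-\Delta\phi^*-2S(\phi^*)U+\nabla p^*=0.$$
If $g$ is solenoidal with boundary values $\gamma n$, then
$$\int_{\partial T}\gamma p=-\ell_U(\phi,g),\qquad\int_{\partial T}\gamma p^*=-\ell_U(g,\phi^*). \tag{12}$$
A chamber will act on its neighbours through $p$ and respond to them through $p^*$. One-way coupling requires these functions to be independent.

**Lemma 5.2** *For every $\eta>0$ there is a critical pair $(T,U)$ satisfying (7) such that $T$ is a connected union of dyadic grid cubes and $p,p^*$ are linearly independent on its flat top. Moreover, $U$ is a multiple of a piecewise polynomial field $\hat U\in C_c^3(T)$ with rational data.*

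**Proof.** Start from Lemma 5.1 with a smaller $\eta$. On the faces choose odd axisymmetric functions $\gamma_1,\gamma_2$ with disjoint compact supports on which $\partial_n\phi_\vartheta\ne0$. Take each of class $C^3$ but not $C^\infty$, and with $\int\gamma_jp=0$. By (8), (12) and Fredholm's alternative, $\gamma_jn$ extends to an odd axisymmetric solenoidal field $g_j$ with $\ell_U(g_j,v)=\ell_U(v,g_j)=0$ for all $v\in V(T)$.

On even fields $U_1=\omega_1(r,z)e_\vartheta$ of class $C_c^\infty$, consider the five functionals
$$\int U_1\cdot S(g_j)\phi,\qquad\int U_1\cdot S(\phi)g_j\quad(j=1,2),\qquad\int U_1\cdot S(\phi)\phi. \tag{13}$$
We show that they are independent. A linear relation means that $(S(\phi)g+S(g')\phi)_\vartheta=0$ with $g\in\operatorname{span}(g_1,g_2)$ and $g'\in\operatorname{span}(g_1,g_2,\phi)$. On the face this reads $(g\cdot n)\partial_n\phi_\vartheta=0$, so $g=0$. What remains is
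$$r\,\phi\cdot\nabla(g'_\vartheta/r)+2g'_r\phi_\vartheta/r=0.$$
Near the supports of the $\gamma_j$, the quotient $\phi/\phi_\vartheta$ is smooth up to the wall. So $g'_r$ is a first-order expression in $g'_\vartheta$ with smooth coefficients. Equation (10) for $g'$ becomes a scalar elliptic equation with zero boundary values. Thus $g'_\vartheta$ and $g'_r$ are smooth up to the wall, and by $\operatorname{div}g'=0$ so is $g'_z$. The choice of the $\gamma_j$ forces $g'\in\mathbb R\phi$. Finally $g'=0$, because $2\int U\cdot S(\phi)\phi=\|\phi\|^2$.

Choose $U_1$ so that the first two pairs in (13) take the values $(1,0)$ and $(0,1)$, and the last functional vanishes. Lemma 4.2 gives critical fields $U_\epsilon=\lambda_\epsilon(U+\epsilon U_1)$. From $\int(U_\epsilon-U)\cdot S(\phi)\phi_\epsilon=0$ we get $\lambda_\epsilon=1+o(\epsilon)$. By (12), the matrix with rows $(\int\gamma_jp_\epsilon,\int\gamma_jp^*_\epsilon)$ is $2\epsilon I+o(\epsilon)$. Fix a small $\epsilon$ for which it is nonsingular.

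Approximate $U_\epsilon$ in $L^3$ by $\hat U=\hat\omega(r^2,z)re_\vartheta$, where $\hat\omega$ is an even rational spline of compact support. Then exhaust the shell by symmetric connected unions of dyadic cubes. Lemma 4.2 applies to both steps. In (12) we may use fixed extensions that meet the wall only in compact parts of the faces. The matrix therefore stays nonsingular, and (7) persists with the original $\eta$. □

## 6 Networks of Chambers

### 6.1 Pipes

Fix such a chamber and finitely many dyadic points $X_j$ inside its flat top. At each $X_j$ and at its mirror image attach an infinite vertical pipe whose cross-section is a square of side $s$. Call the result $G_s$. For small $s$, Lemma 4.2 gives a critical pair $(G_s,\lambda_s\hat U)$. In this section $U,\phi,\phi^*,\kappa$ refer to that pair, while $p,p^*$ refer to $T$. Constants do not depend on $s$.

A pipe is a row of cubic *sections*. We write its flux as $s^{3/2}q$ and call $q$ the *current*. Let $k$ be Poiseuille flow with current 1. There is an absolute constant $r_0>0$ such that on every straight section, for every solenoidal $w$ that vanishes on the walls and has current $q$,
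$$\int\nabla w:\nabla k=r_0q,\qquad k\cdot\nabla k=0. \tag{14}$$

By Bogovskii's theorem, $k$ can be continued through a corner cube with bounded Dirichlet integral. Outward currents $q=(q_j^\pm)$ with sum zero can likewise be continued through the chamber. Use dyadic half-shells around each opening, where the shell of radius $r$ contributes $O(|q|^2s^3/r^3)$ to the Dirichlet integral. Call the resulting field $k[q]$.

A solenoidal field with zero flux can be *cut off* in a section or half-shell. One multiplies it by a cutoff function and corrects the divergence there. This increases the local Dirichlet norm by at most a constant factor. On every section and every chamber, the local $L^4$ norm is bounded by a constant times the local Dirichlet norm.

**Lemma 6.1** *We have*
$$\ell_U(\phi,k[q])=s^{3/2}\sum_jP_j(q_j^+-q_j^-),\qquad\ell_U(k[q],\phi^*)=s^{3/2}\sum_jP_j^*(q_j^+-q_j^-), \tag{15}$$
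*where $P_j\to-p(X_j)$ and $P_j^*\to-p^*(X_j)$ as $s\to0$.*

**Proof.** The left sides do not change if an element of $V(G_s)$ is added to $k[q]$. Their form then follows from parity.

Let $g$ carry unit flux out at $X_j$ and in at its mirror image, and add an element of $V(G_s)$ to make it orthogonal to $V(G_s)$. Apart from the Poiseuille tails, its Dirichlet integral is $O(s^{-3})$. The trace inequality gives $\int|g|\le C$ on each opening.

Near an opening, subtract from $g$ its rotation by $\pi$ about the axis of the pipe. The difference solves the Stokes system and has zero flux. Let $E(r)$ be its Dirichlet integral over the pipe and the half-ball of radius $r\ge s$. Testing with a cutoff of the difference gives $E(r)\le C(E(2r)-E(r))$. Iteration up to a fixed radius yields $E(s)=o(s^{-3})$. So the tangential part of $\int g$ over the opening tends to zero.

Let $(\tilde u,\tilde p)$ solve the no-slip Stokes problem in $T$ with force $-U\cdot\nabla\phi-\phi\cdot\nabla U$. Since $g$ is orthogonal to both $\phi$ and $\tilde u$, Green's formula gives
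$$2P_j=-\int_{\text{openings}}(\tilde p\,n-\partial_n\tilde u)\cdot g.$$
The force converges in $L^2$ and is supported away from the wall. Hence $\tilde u$ and $\tilde p$ converge smoothly near the openings, and the right side tends to $-2p(X_j)$. The adjoint case is identical, with force $2S(\phi^*)U$. □

### 6.2 Cubic Systems

Consider the inequalities
$$|x_i^3-(Mx)_i-\theta_i|\le\delta\qquad(i=1,\dots,n). \tag{16}$$
The entries of $M$ and $\theta$ come from a fixed finite set of rationals. The number of nonzero entries in each row and column is bounded by a fixed constant. A box in a fixed range $[-X,X]^n$ is *invariant* if it contains $x$ whenever (16) holds with $Mx$ replaced by $Mx'$ for some $x'$ in the box.

**Theorem 6.2** *Fix these data and $\eta,\delta>0$. For large $n$ and $Cn^{1/3}\le R\le n$, one can construct in polynomial time a list of flow problems with Reynolds number $R$ and size $N=n^{O(1)}$. Each comes with readings $x_i(u)=\langle g_i,u\rangle-t_i$, where the $g_i$ are fields of the same kind as $h$, $\|g_i\|_2\le\sqrt N$, and the $t_i$ are rational. At least one problem in the list is $\eta$-admissible and has the following properties.*

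*(a) The readings of every answer satisfy (16).*

*(b) Every invariant box contains the readings of an exact solution.*

*The domain is connected if the graph of $M$ is connected.*

**Proof.** Use the chamber of Lemma 5.2 with $\eta/2$. Let $m$ be the least power of 4 above $n^{C_0}$. Let $s$ be the power of 4 with $n\le sm<4n$, and put
$$\alpha=s^{3/2}m^{-1/2}.$$
We write $Y\lesssim Z$ for $Y\le Cn^CZ$, with $C$ independent of $C_0$. We take $C_0$ so large that each negative power of $m$ below dominates these factors.

*Step 1: construction.* Place $n$ copies of the chamber on a lattice inside a cube whose side is a power of 2 of order $n^{1/3}$. Every pipe begins with a vertical piece of length 1. Unused pipes end there.

A *link* of strength $c\ne0$ joins the pair of openings $j$ of chamber $i$ to the pair $j'$ of chamber $i'$ by two pipes. For $c>0$ they run from top to top and from bottom to bottom. For $c<0$ they run crosswise. Each has $m_e+O(1)$ sections, where $m_e=2m/(r_0|c|)$. The $O(n)$ links and their strengths, taken from a fixed finite set, are chosen in Step 5.

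Each linking pipe has length of order $n$. It can be laid with $O(n)$ corners, running back and forth to use up its length. Let its direction cycle through the three axes. Since $1/s\gg n^3$, the free coordinates of all these straight pieces can be chosen at least $2s$ apart, and this keeps the pipes disjoint.

Fix a rational piecewise constant field $F$ in $T$ whose pairings with both kernel fields of $T$ are nonzero. Normalize so that $\langle F,\phi\rangle\to1$ as $s\to0$. In chamber $i$ put $U_i=\lambda(1+\alpha^2\gamma_i)\hat U$ and apply the force
$$-\Delta U_i+U_i\cdot\nabla U_i+\alpha^3\beta_iF_i,$$
where $F_i$ is the translate of $F$ and $\gamma_i,\beta_i$ are bounded. Round the force on a polynomially fine grid, with error at most $\alpha^4$ in the dual norm.

The list is obtained by letting $\lambda$ run through the multiples of $\alpha^4$ in a fixed interval. We analyse a member with $|\lambda-\lambda_s|\le\alpha^4$. Let $u=\sum U_i+w$ be any $\alpha^4$-solution, and let $q$ be its vector of currents. The energy estimate gives $\|w\|\lesssim1$. By (14), $|q|\lesssim m^{-1/2}$.

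*Step 2: decay in the pipes.* This is a Saint-Venant argument as in [12]. On a stretch of pipe $e$ with $c_e$ corners put $v=w-q_ek$. Let $E_j$ be the Dirichlet integral of $v$ after $j$ sections have been removed at each end. Let $v_j$ be $v$ cut off in the outermost remaining sections.

Test the equation with $v_j$, and use
$$b(w,w,v_j)=b(w,v-v_j,v_j)+q_eb(v,k,v_j)+q_e^2b(k,k,v_j).$$
The first term is at most $C\|w\|(E_j-E_{j+1})$. The second is at most $C|q_e|E_j$ and can be absorbed. By (14), the third term and $q_e(k,v_j)$ come from the corners only. Hence
$$E_j\lesssim E_j-E_{j+1}+c_eq_e^2+\alpha^8.$$
Since $\alpha\ge m^{-2}$, iterating $\sqrt m$ times gives $E_{\sqrt m}\lesssim c_eq_e^2+\alpha^8$.

Applied to a whole pipe, this shows that the local norm of $w$ in every corner is $\lesssim|q|+\alpha^4$. Applied to an initial vertical piece, it gives a section in which the local norm of $v$ is $\lesssim\alpha^4$.

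*Step 3: the equations of the network.* Cut $v$ off in these sections. The flow around chamber $i$ becomes a field $k[q^i]+v_i$ on $G_s$, with $v_i\in V(G_s)$ and $\|v_i\|\lesssim1$. Split any test field of $V(G_s)$ in the same sections. Its inner part is a test field for the network, and (14) applies to its outer part. So the equation holds on $G_s$ up to an error $\lesssim\alpha^4$.

With $A=\alpha+|q|+\max_i\|v_i\|$, this reads
$$y_i:=Lv_i+B(v_i,v_i)=\alpha^3\beta_i\langle F,\cdot\rangle-\alpha^2\gamma_iKv_i-\ell_U(k[q^i],\cdot)+e_i, \tag{17}$$
where $\|e_i\|\lesssim\alpha^4+A|q|$. Thus $\|y_i\|\lesssim\alpha^2A+|q|\lesssim m^{-1/2}$, and Lemma 4.2 applies. With $a_i=(v_i,\phi^*)$ we obtain
$$A\lesssim m^{-1/6},\qquad\|v_i-a_i\phi\|\lesssim A^2+|q|.$$
The $U_i$ are supported in the chambers, so the energy identity for $w$ gives $\|w\|\lesssim A$.

Let $q'$ be any vector of currents in the linking pipes that is balanced at every chamber. Test the equation with the corresponding field $k[q']$, whose norm is $\lesssim\sqrt m|q'|$. Use (14) on straight sections, Step 2 in the corners and (15) in the chambers. The nonlinear term is at most $C\|w\|^2|q'|$. The result is
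$$\Big|r_0\sum_em_eq_eq'_e+s^{3/2}\sum_{i,j}a_iP_j(q'^{\,i+}_j-q'^{\,i-}_j)\Big|\lesssim(A^2+|q|)|q'|. \tag{18}$$

*Step 4: the size of the solution.* The choice $q'=q$ gives
$$|q|\lesssim m^{-1/2}\alpha A+m^{-1}A^2.$$
Therefore $\|y_i\|\lesssim m^{-1/2}A^2$ and $A\lesssim\alpha+\max|a_i|$. Since $(Kv_i,\phi^*)=-a_i$, equations (5) and (17) give
$$\Big|\kappa a_i^3-\alpha^3\beta_i\langle F,\phi^*\rangle-\alpha^2\gamma_ia_i+s^{3/2}\sum_jP_j^*(q_j^{i+}-q_j^{i-})\Big|\lesssim m^{-1/6}A^3. \tag{19}$$
It follows that $A^3\lesssim\alpha^2A+m^{-1/6}A^3$, and so $A\lesssim\alpha$.

*Step 5: the coefficients.* In the two pipes of a link, counted outward from chamber $i$, put
$$\hat q^\pm=\mp\frac{s^{3/2}}{2m}\big(|c|P_ja_i-cP_{j'}a_{i'}\big).$$
These currents are balanced and make the left side of (18) vanish. Taking $q'=q-\hat q$ gives $|q-\hat q|\lesssim\alpha^2/m$. We may thus replace $q$ by $\hat q$ in (19) with error $o(\alpha^3)$. For $x_i=a_i/\alpha$ we obtain
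$$\kappa x_i^3=\beta_i\langle F,\phi^*\rangle+\gamma_ix_i+\sum_{\text{links at }i}\big(|c|P_j^*P_jx_i-cP_j^*P_{j'}x_{i'}\big)+o(1). \tag{20}$$

By Lemma 5.2 there are two points on the top at which the values of $p$ and $p^*$ form independent vectors $P,P^*\in\mathbb R^2$. Then $P^*\otimes P$ and $P\otimes P^*$ are independent. So four links, one for each combination of the two points, can produce any pair of coefficients in the positions $(i,i')$ and $(i',i)$. This remains true if each link has its own openings close to these points. A fixed number of openings suffices.

Use four such links for each nonzero off-diagonal entry, producing the pair $(\kappa M_{ii'},0)$, and omit links of strength zero. Choose $\gamma_i$ and $\beta_i$ to produce $\kappa M_{ii}$ and $\kappa\theta_i$. All these choices are made with the limit values for $s\to0$.

Equation (20) bounds $\max|x_i|$ by a constant. Fixed rational approximations of the finitely many parameters $m_e/m,\gamma_i,\beta_i$ therefore give (16) with tolerance $\delta/2$. Moreover $\alpha^{-1}\langle F_i,u-U_i\rangle=x_i+o(1)$. These expressions, with the constant terms rounded, are the readings.

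*Step 6: scaling and admissibility.* For small $s$ and all solenoidal $v$ in the network,
$$b(v,v,U_i)\le(1+\tfrac34\eta)\int_{T_i}|\nabla v|^2 .$$
Otherwise a weak limit in $V(T)$ would violate (7). Since $\|w\|\lesssim\alpha$, the second condition in (2) follows.

If the enclosing cube has side $l$, pass to $(l/R)u(lx)$. This gives (1) in the unit cube and preserves the condition on the Jacobian. The $U_i$ are uniformly bounded and $\|w\|_4=o(1)$, so the first condition in (2) holds for $R\ge Cl$. A large enough power of two $N=n^{O(1)}$ makes all tolerances negligible. This proves (a).

*Step 7: existence.* Let $\pi$ be the projection onto the invariant box, and let $\pi'$ be the projection onto $[-X',X']^n$. Add the feedback $M(\pi x-\pi'x)$ to $\theta$ by changing the $\beta_i$, where $x$ is the vector of readings of $u$. This force is bounded and depends continuously on $u\in L^2$. Leray's Galerkin argument therefore gives a solution.

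Steps 1–5 apply to this solution, since they only need bounded $\beta_i$. For a large constant $X'$, cubic growth forces $\pi'x=x$. So (16) holds with $M\pi x$ in place of $Mx$. By invariance $x$ lies in the box, and the feedback vanishes. □

## 7 Lower Bounds

### 7.1 Threshold Networks

A *threshold network* has $n$ gates with affine input forms $\Lambda_i(x)$. The coefficients are restricted as in Section 6.2. A *$\delta$-state* is a vector $x\in[-1-\delta,1+\delta]^n$ such that
$$|x_i-\operatorname{sgn}\Lambda_i(x)|\le\delta\quad\text{whenever }|\Lambda_i(x)|\ge\delta.$$
A *strict state* is a vector $\xi\in\{\pm1\}^n$ with $\xi_i\Lambda_i(\xi)\ge1$ for all $i$.

**Lemma 7.1** *For small fixed $\delta$, Theorem 6.2 holds for threshold networks in the following form. The readings of every answer are a $\delta$-state, and every strict state is within $\delta$ of the readings of an exact solution.*

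**Proof.** Replace gate $i$ by the chain
$$y_{i1}^3=\Lambda_i(x),\qquad y_{i,j+1}^3=y_{ij},\qquad x_i=y_{iJ},$$
with tolerance $\delta'\le1$ in the cubic equations. Cubic growth gives $|\Lambda_i(x)|\le X$, with $X$ independent of $J$. Enlarge $X$ so that this bound also holds on $[-2,2]^n$.

Put $I_0=[\delta,X]$ and $I_{j+1}=\{y:\operatorname{dist}(y^3,I_j)\le\delta'\}$. Choose $J$ large and then $\delta'$ small, so that $I_J\subset[1-\delta,1+\delta]$. The first claim follows by monotonicity and symmetry. For a strict state, the box $\prod_{i,j}\xi_iI_j$ is invariant, which gives the second claim. □

**Proof of Theorem 2.3.** Take $n=\lfloor cR^3\rfloor$ and $\Lambda_i=2x_i+x_{i-1}$, with cyclic indices. The network is connected, and all $2^n$ sign vectors are strict. The corresponding solutions differ by at least 1 in some reading. So their distances are at least $N^{-1/2}$. □

**Proof of Theorem 2.4(b).** With a linear increase in size, we may assume that each variable occurs boundedly often. Use gates with the following input forms:

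- its own output $x$ for a variable,
- $\pm2x-1$ for a literal,
- $l_1+l_2+l_3+2$ for a clause,
- $x+y-1$ at the nodes of a binary tree that combines the clauses.

Let $g$ be the field that reads the root. A satisfying assignment gives a strict state with root $+1$. An extremal answer therefore has a positive root.

Call a gate *low* if its value is at most $-1+\delta$. If a tree node is not low, neither of its inputs is low. If a clause is not low, one of its literals is not low. If a literal is not low, then $\pm x>0$. So the signs of the variable gates satisfy the formula.

Run the algorithm in parallel on all problems of the list, and test each decoded assignment. □

### 7.2 A Network of Linear Size for END-OF-LINE

The exponent 3 requires a reduction of linear size. The following construction adapts ideas of Hirsch, Papadimitriou and Vavasis [9] and of Rubinstein [16].

**Lemma 7.2** *There is a fixed $\delta>0$ such that every END-OF-LINE instance of size $n$ gives a threshold network with $O(n)$ gates, each $\delta$-state of which yields a solution. Construction and decoding take polynomial time.*

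**Proof.** Represent a real signal as a fixed affine combination of boundedly many gates. The following operations are available with any fixed accuracy, once $\delta$ is small enough.

- A continuous function of one affine form is approximated by a staircase, in which at most one step is undecided. A staircase can also clip a signal. Sums of such functions approximate any fixed continuous function of boundedly many bounded signals.
- Boolean circuits are simulated with linear size, using the forms $\pm x$ and $x+y\pm1$. They are correct on decided inputs and have bounded outputs otherwise.
- Copying a signal to $n$ places, or taking the maximum of $n$ signals, costs $O(n)$ gates. Use one tree of copy gates or OR gates for each step of a staircase. At most one tree is undecided, so the error does not grow with $n$.

The unknowns are $\zeta=\zeta_1+i\zeta_2\in\mathbb C$ and $w=(x,y)\in[0,1]^{2k}$. Vectors carry the maximum norm $|\cdot|$. Put $\operatorname{gap}(x)=\max_i\min(x_i,1-x_i)$. If $\operatorname{gap}(x)<0.4$, the network correctly computes the rounded vector $\bar x$ and $\mathrm{Su}(\bar x)$. Otherwise these symbols stand for arbitrary vectors in $[0,1]^k$. The same applies to $\bar y$ and $\mathrm{Pr}(\bar y)$.

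With $t=\min(1,\max(0,-\zeta_1))$, define
$$w^1=(\bar x,\,(1-t)\bar x+t\,\mathrm{Su}(\bar x)),\qquad d_1=\max(|w-w^1|,\operatorname{gap}(x),-\zeta_2),$$
$$w^2=((1-t)\bar y+t\,\mathrm{Pr}(\bar y),\,\bar y),\qquad d_2=\max(|w-w^2|,\operatorname{gap}(y),\zeta_2).$$
As $\zeta$ goes once around the ring $2\le|\zeta|\le3$, these targets advance one step along the line.

Let $\chi_a^b$ equal 1 below $a$, equal 0 above $b$, and be linear in between. Put $\Gamma(\zeta)=\zeta e^{2\pi i|\zeta|}$ on the ring and $\Gamma(\zeta)=\zeta$ elsewhere. Let
$$\Omega=\{|\zeta|\le1\}\cup\{|\zeta|\le3,\ \zeta_1\ge0\}.$$
Outside $\Omega$, put $\Gamma_0=\zeta+\chi_{.05}^{.15}(t)(\Gamma-\zeta)$ for $\zeta_2\ge0$ and $\Gamma_0=\zeta$ for $\zeta_2\le0$. On $\partial\Omega$ this function has winding number $1-1=0$, because the segment from $3i$ to $2i$ contributes $-1$. Extend it continuously to $\Omega$ without zeros.

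Put $\mu=\chi_{.02}^{.04}(|w|)$ and $\nu=\chi_{.1}^{.2}(\min(d_1,d_2))$. The network feeds back the right sides of
$$w=(1-\chi_1^2(|\zeta|))\max\{\chi_{.2}^{.3}(d_1)w^1,\ \chi_{.2}^{.3}(d_2)w^2\}, \tag{21}$$
$$\zeta=\zeta-g,\qquad g=\mu\Gamma_0+(1-\mu)(\nu\Gamma+(1-\nu)\zeta). \tag{22}$$
The maximum is componentwise. Both right sides are bounded, and we clip the signals to their ranges. This needs $O(n)$ gates and boundedly many layers of the above operations.

Suppose that no fixed accuracy suffices. Take a sequence of counterexamples whose errors tend to zero, and pass to limits of all scalar quantities. Vector identities below hold up to $o(1)$. In the limit $g=0$.

*Case $|w|<.04$.* Here $\bar x=\bar y=0$, $w^2=0$ and $|w^1|=t$.

First let $\zeta$ lie in the ring with $\zeta_2>0$ and $t\le.15$. Then $d_1<.2$, so (21) gives $w=w^1$. Thus $t<.04$ and $\nu=1$. For $t>0$ we get $g=\Gamma\ne0$. For $t=0$ we get $\mu=1$, $\zeta\in\Omega$ and $g=\Gamma_0\ne0$.

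For all other $\zeta$ we have $\Gamma_0\ne0$, so $\mu<1$ and $w\ne0$. By (21), $|\zeta|>1$, $t>0$ and $d_1<.3$. Hence $\Gamma_0=\zeta$. Off the ring this gives $g=\zeta\ne0$. On the ring, $t<.34$ and $-\zeta_2<.3$ force $\zeta_2>1$, and so $t>.15>|w|$. Then (21) forces $d_1>.2$, while $d_2>1$. So $\nu=0$ and again $g=\zeta\ne0$.

*Case $|w|\ge.04$.* Now $\mu=0$ and $|\zeta|>1$. Since $g=0$, the point $\zeta$ lies in the ring and $.1<\min(d_1,d_2)<.2$. If both $d_j$ are below $.3$, then $t\in\{0,1\}$, and the Boolean vectors $w^1,w^2$ coincide. So in all cases (21) gives $w=w^j$ for the minimizing index $j$.

It follows that $d_j=|\zeta_2|$, that $t\in\{0,1\}$, and that $w$ is Boolean. If $w^1=w^2$, the other distance would be zero. Hence $w^1\ne w^2$, which forces $t=1$. For $j=1$ this means $\mathrm{Pr}(\mathrm{Su}(\bar x))\ne\bar x$. For $j=2$ it means $\mathrm{Su}(\mathrm{Pr}(\bar y))\ne\bar y$, and $\bar y\ne0$ because $w\ne0$. So $\bar x$ or $\bar y$ is a solution, a contradiction. □

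**Proof of Theorem 2.4(a).** Apply Lemma 7.1 to this network, with $R=O(n^{1/3})$. Run the algorithm in parallel on all problems of the list and test each decoded vertex. □

## 8 Discussion

The positivity assumption of [17] marks a real boundary for (1). If the Jacobian at a solution is bounded below by a fixed positive constant, polynomially many Stokes solves suffice. With any fixed negative lower bound there can be $2^{cR^3}$ solutions. Under the stated hypotheses, no choice of search directions, and no other algorithm, then lowers the exponent 3 of the search in Section 3.

The upper bound counts Stokes solves, whose discretization we have not analysed, while the lower bounds count elementary operations. A factor $\log R$ remains between the exponents in Theorems 2.2 and 2.3. The constants in the lower bounds depend on $\eta$ and have not been estimated.

These are worst-case results, and the hard domains contain channels much thinner than the viscous length $1/R$. We make no claim about the exponent for the plain cube, or for the pressure-free model of [17].
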